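# When is a Resolvable Graph Signal Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso recovers a clustered graph signal if the sampling set resolves the clusters with a flow constant $L>1$. Resolving sets depend on the unknown clusters, and labels often arrive at nodes that we cannot choose. We ask whether the mere existence of a resolving set of $r$ nodes makes the signal learnable from about $r$ such labels. For polynomial-time methods, the answer changes at $L=(\log N)^{1+o(1)}$, where $N$ is the number of nodes. If $L\ge C\log N$, a deterministic polynomial-time algorithm makes $O(r\log(2N/r))$ prediction mistakes on every connected weighted graph, which is optimal. If $L=o(\log N/\log\log N)$ and subexponentially secure one-way functions exist, there are instances with $r=N^{o(1)}$ on which no polynomial-time method beats guessing from $N^{1/2-\delta}$ uniformly drawn labels.

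## 1. Introduction

Semi-supervised learning on a network tries to infer the labels of all nodes from the labels of a few. The network Lasso (nLasso) [2] does this by penalizing total variation. Jung, Tran Quang and Mara [1] showed that nLasso is accurate when the sampling set *resolves* the clusters. This means that $L$ times the weight of every boundary edge can be routed to the sampled nodes. A related flow condition is studied in [3].

A resolving set can be very small even when the boundary is large. To select one, however, we need to know the clusters. We therefore treat the size $r$ of the smallest resolving set as a measure of the complexity of a signal, and ask whether it controls learning from labels at arbitrary or random nodes. With unlimited computation it does, for every $L>1$. Our main contribution is to determine, up to a factor of essentially $\log\log N$, how large $L$ must be for this to hold in polynomial time.

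Established guarantees for labels at arbitrary nodes depend on the size of the boundary. They include the cutsize bound of [4] and the bound of [5] in terms of the resistance-weighted cutsize $\Phi_R$. Our bound is always $O(\Phi_R\log^3N)$, and it can be $O(\log N)$ when $\Phi_R$ is of order $N/\log N$. Work on label selection [6, 7] also measures complexity by the cutsize, and lets the learner choose the nodes. We know of no earlier mistake bound or hardness result in terms of resolving sets.

Several tools come from elsewhere. The cut form of the resolving condition resembles Bilu–Linial stability [8]. Our learner combines a multiplicative update in the style of Winnow [9] with a filling rule similar to the divisible sandpile [10]. The hardness proof follows the cryptographic approach of [11] and uses the sum-check reduction [12, 13]. It also uses the step of discarding one of several disjoint possibilities from the threshold circuits of Kozachinskiy and Podolskii [14]. Their gates have constant fan-in and need a large majority only on certain inputs. Ours must be nearly unanimous on every input, with growing fan-in.

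**Outline.** Section 2 formalizes the problem and Section 3 states the results. Section 4 gives examples, and Section 5 contains the proofs.

**Notation.** For disjoint node sets, $W(A,B)$ is the total weight of the edges between them. For a function $q$ on nodes, $q(A)=\sum_{i\in A}q(i)$. Throughout, $J:=\lceil10\ln N\rceil$. We have not optimized constants.

## 2. Problem Formulation

### 2.1 Resolvable Graph Signals

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a connected graph with $N\ge2$ nodes and positive rational edge weights. A *clustered signal* $x[\cdot]$ is constant on each cluster of a partition $\mathcal F$ of $\mathcal V$. Edges between different clusters are *boundary edges*.

**Definition 1** ([1]). A set $\mathcal M\subseteq\mathcal V$ *resolves* $\mathcal F$ with constants $K,L$ if, for every orientation of the boundary edges, there is a flow such that:

- each boundary edge $\{i,j\}$ carries $LW_{i,j}$ in the chosen direction;
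- the net flow on every other edge is at most its weight;
- flow is conserved outside $\mathcal M$, and each node of $\mathcal M$ supplies or absorbs at most $K$.

We say that $\mathcal M$ *$L$-resolves* $\mathcal F$ if this holds for some $K$. The *resolving number* $r_L(\mathcal F)$ is the least size of a nonempty such set.

**Lemma 2.** A set $\mathcal M$ $L$-resolves $\mathcal F$ if and only if
$$W(A,\mathcal C\setminus A)\ge L\,W(A,\mathcal V\setminus\mathcal C)\quad\text{for all }\mathcal C\in\mathcal F,\ A\subseteq\mathcal C\setminus\mathcal M.\tag{1}$$

Equivalently, every such $A$ satisfies
$$W(A,\mathcal V\setminus\mathcal C)\le W(A,\mathcal V\setminus A)/(L+1).\tag{2}$$
In particular, the property is preserved when we enlarge $\mathcal M$ or decrease $L$. The endpoints of the boundary edges $L$-resolve $\mathcal F$ for every $L$.

The resolving number is also controlled by the parameter of [5]. Let $R_e$ be the effective resistance of the edge $e$, and let $\Phi_R=\sum W_eR_e$, summed over boundary edges.

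**Lemma 3.** If $\mathcal F$ has at least two clusters, then $r_L(\mathcal F)\le32(L+1)\Phi_R\ln(4N)$.

### 2.2 Recovery without Choosing the Sampling Set

Given labels $y[i]$ on $\mathcal M$, the nLasso of [1] minimizes
$$\sum_{i\in\mathcal M}|\hat x[i]-y[i]|+\lambda\sum_{\{i,j\}\in\mathcal E}W_{i,j}|\hat x[i]-\hat x[j]|.$$
If $\mathcal M$ resolves $\mathcal F$ with $L>1$, the labels are noiseless and $\lambda=1/K$, it returns $x[\cdot]$.

In our setting the learner knows only the graph. In each round it is shown a node $v$, predicts a label, and then sees a label $y$. It makes a *mistake* if its prediction differs from $y$. The round is *corrupted* if $y\ne x[v]$.

A mistake bound also covers random labels. Run a learner with at most $m$ mistakes on $n$ independent, correctly labeled nodes from any distribution, and keep the predictor of a uniformly random round. Its expected error on a fresh node is at most $m/n$.

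Without a limit on computation, every $L>1$ suffices. Suppose that $\mathcal M$ $L$-resolves the level sets of two binary signals $x,x'$ which agree on $\mathcal M$. If $A=\{x=1,x'=0\}$ were nonempty, then (2) would send more than half of the weight leaving $A$ to $\{x=x'=1\}$. It would also send more than half to $\{x=x'=0\}$. So $A$ is empty, and by symmetry $x=x'$.

Hence at most $(2N+1)^r$ binary signals have resolving number at most $r$. Predicting by majority over the consistent ones [9] makes at most $r\log_2(2N+1)$ mistakes.

## 3. When is a Resolvable Signal Learnable?

Our main result achieves this order in polynomial time once $L$ is logarithmic. It allows any number of clusters and any edge weights.

**Theorem 4.** Let $x[\cdot]$ be constant on the clusters of $\mathcal F$, let $L\ge32J$, and put $r=r_L(\mathcal F)$. On any sequence with $h$ corrupted rounds, Algorithm 1 below makes at most
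$$200\,r\ln(16N/r)+10h$$
mistakes. It is deterministic and knows none of $\mathcal F$, $L$ or $r$. Each round takes time polynomial in the input size and the number of earlier mistakes.

Thus $O(\varepsilon^{-1}r\log(2N/r))$ random noiseless labels give expected error $\varepsilon$. The mistake bound is optimal up to a constant factor (Section 4.1).

The algorithm rests on the following result. It says that, for large $L$, a single *linear* rule recovers every signal that a given set resolves.

**Theorem 5.** Given $\mathcal G$, a rational $L\ge5J$, a nonempty set $\mathcal M$ and a node $v$, one can compute in polynomial time a probability distribution $\pi_{\mathcal M,v}$ on $\mathcal M$ with the following property. For every partition that $\mathcal M$ $L$-resolves, the cluster $\mathcal C$ containing $v$ satisfies
$$\pi_{\mathcal M,v}(\mathcal V\setminus\mathcal C)\le4J/L.$$

Consequently, the estimate $\sum_i\pi_{\mathcal M,v}(i)y[i]$ differs from $x[v]$ by at most
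$$(4J/L)(\max x-\min x)+\max_{i\in\mathcal M}|y[i]-x[i]|.$$

Algorithm 1 uses these distributions with $L=32J$. Each node $i$ has a capacity $\mu(i)$, of which an amount $w(i,c)$ is assigned to the label $c$. To predict at $v$, we pour one unit of mass from $v$ into the graph. Full nodes pass the mass on according to Theorem 5.

---

**Algorithm 1.** Initialize $\mu(i)=1/N$ and $w(i,c)=0$. In a round with node $v$:

1. Set $q=0$ and $U=\emptyset$. While $q(\mathcal V)<1$:
   - add to $q$ the largest multiple of $\pi_{\mathcal V\setminus U,v}$ that keeps $q\le\mu$ and $q(\mathcal V)\le1$;
   - set $U=\{i:q(i)=\mu(i)\}$.
2. Predict a label maximizing $\operatorname{score}(c)=\sum_iq(i)w(i,c)/\mu(i)$. If all scores vanish, predict $0$.
3. If the revealed label $y$ differs from the prediction, update for all $i$ and $c$, in this order:
$$w(i,c)\leftarrow\Big(1-\frac{q(i)}{\mu(i)}\Big)w(i,c)+q(i)\mathbf 1[c=y],$$
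$$\mu(i)\leftarrow\mu(i)+\frac{\mu(i)}{16}\mathbf 1[i\in U]+\frac1{16N}.$$

---

We next show that the requirement on $L$ cannot be weakened much. We use the standard assumption behind the natural proofs barrier [15].

**Assumption 6.** There are Boolean circuits $f_t(z,a)$, with $a\in\{0,1\}^t$, constructible in time $t^{O(1)}$, and distributions of the key $z$, with the following property. Circuits of size $2^{O(t)}$ distinguish the table $(f_t(z,a))_a$ from a uniformly random table only with advantage $o(1)$.

This follows from one-way functions that are subexponentially secure against circuits [16, 17]. Under the subexponential decisional Diffie–Hellman assumption, the circuits can be taken of depth $(\log t)^{O(1)}$ [18].

**Theorem 7.** Suppose Assumption 6 holds, and let $L=L(N)$ be positive integers with $L=o(\log N/\log\log N)$. For all large $N$ there are a connected graph on $N$ nodes, a set $\mathcal M$ of $N^{o(1)}$ nodes, and a random binary signal such that:

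1. The weights are integers with $(\log N)^{O(1)}$ bits, and $\mathcal M$ always $L$-resolves the level sets of the signal.
2. For every fixed $\delta>0$, every randomized polynomial-time algorithm that receives the graph, the set $\mathcal M$, and noiseless labels at $\lfloor N^{1/2-\delta}\rfloor$ independent uniform nodes misclassifies an expected fraction at least $1/2-o(1)$ of the nodes.

If the circuits $f_t$ have depth $(\log t)^{O(1)}$ and $L\le(\log N)^{1-\gamma}$ for a fixed $\gamma>0$, the graph can be taken unweighted.

On these instances nLasso is exact from the $N^{o(1)}$ labels on $\mathcal M$. With unlimited computation, $N^{o(1)}$ random labels give vanishing error. Only the combination of random labels and polynomial time fails.

## 4. Examples

### 4.1 Chain Graph

Let $r\le N/2$ be even. Divide an unweighted chain into $r/2$ segments of at least $\lfloor2N/r\rfloor$ nodes, and let a binary signal jump once inside each segment and nowhere else. The endpoints of the jumps $L$-resolve it for every $L$. An adversary can force a binary search in each segment, so every deterministic learner can be made to err $\Omega(r\log(N/r))$ times. This matches Theorem 4.

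The experiments of [1] suggest that label propagation [19] also benefits from resolving sets. It does not, however, satisfy Theorem 5. Give the last edge of a chain the weight $1/L$, and all other edges weight $1$. The two end nodes $L$-resolve the partition obtained by cutting the last edge. At node $N-1$, harmonic interpolation puts weight $(N-2)/(N-2+L)$ on the wrong end.

### 4.2 Networks with Hubs

Join two hubs by $p$ internally disjoint paths. Each path has $L=32J$ edges of weight $1$ and one edge of weight $1/L$. The two hubs $L$-resolve the partition obtained by cutting the light edges, so Algorithm 1 makes $O(\log N)$ mistakes. Each light edge has $W_eR_e\ge1/2$, so $\Phi_R\ge p/2=\Omega(N/\log N)$.

Theorem 4 fails for nLasso itself. Take two stars with $n$ leaves and unit weights as the clusters, and join their hubs by an edge of weight $n/10$. Then $r_L=2$ for every $L$. Fewer than $n/10$ uniform labels miss both hubs with probability at least $0.9$. In that case, for any $\lambda>0$, nLasso gives each unlabeled leaf the value of its hub. It also gives both hubs the same value, since otherwise moving one hub and its unlabeled leaves would lower the objective. It therefore errs on at least $0.9n$ nodes.

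### 4.3 Hypercube

Theorem 5 needs $L=\Omega(\log N)$ even with unlimited computation. Let $k=2L+1$, and take as nodes the $N=4^k$ subsets $S$ of $\{1,\dots,2k\}$. Let $\mathcal M$ consist of the sets of size less than $k$. Join every other set to the sets obtained by deleting one element.

With the weights of Lemma 10 below, $\mathcal M$ $L$-resolves each of the $2k$ signals $x_z[S]=\mathbf 1[z\in S]$. All of them equal $1$ at the full set. By averaging over $z$, every distribution on $\mathcal M$ gives mass less than $1/2$ to $\{x_z=1\}$ for some $z$.

## 5. Proofs

We first prove the two lemmas on resolving sets. The central step for the algorithm is then a maximum principle that holds once inseparable nodes have been merged. The central step for hardness is a simulation of circuits by nearly unanimous votes.

### 5.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For necessity, orient all boundary edges of $\mathcal C$ into $\mathcal C$. The flow $LW(A,\mathcal V\setminus\mathcal C)$ that enters $A$ must leave through edges to $\mathcal C\setminus A$.

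For sufficiency, fix an orientation and a cluster $\mathcal C$. If $\mathcal C\cap\mathcal M=\emptyset$, then (1) with $A=\mathcal C$ shows that $\mathcal C$ has no boundary edges, and the zero flow works there. Otherwise, contract $\mathcal C\cap\mathcal M$ to one node whose supply balances the supplies that the boundary edges create in $\mathcal C\setminus\mathcal M$.

The net supply of any $A\subseteq\mathcal C\setminus\mathcal M$ has absolute value at most $LW(A,\mathcal V\setminus\mathcal C)\le W(A,\mathcal C\setminus A)$. Every cut has a side avoiding the contracted node, so the max-flow min-cut theorem gives the required flow. We may take $K$ to be $L+1$ times the largest weighted degree. ∎

*Proof of Lemma 3.* We sample by effective resistance, as in [20]. The matrix Chernoff bound [21] concerns independent $d\times d$ matrices with $0\preceq X_e\preceq\theta I$ and $\sum\mathbb EX_e=I$. It gives $\sum X_e\succeq I/2$ with probability at least $1-de^{-1/(8\theta)}$.

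Let $\Lambda$, $\Lambda_\partial$ and $\Lambda_e$ be the Laplacians of the graph, the boundary and the edge $e$, restricted to vectors with sum zero. Put $\varepsilon=1/(L+1)$, $\sigma=8\ln(4N)/\varepsilon$ and $B=\Lambda_\partial+\varepsilon\Lambda$. Keep each boundary edge independently with probability $p_e=\min(1,\sigma W_eR_e)$.

If $p_e<1$, then $\Lambda_e/p_e\preceq\Lambda/\sigma\preceq B/(\sigma\varepsilon)$. Deterministic summands can be split into pieces that obey the same bound. After normalizing by $B$, we find that with probability at least $3/4$,
$$\sum_{e\text{ kept}}\Lambda_e/p_e+\varepsilon\Lambda\succeq\tfrac12(\Lambda_\partial+\varepsilon\Lambda).$$
With probability at least $1/2$, at most $2\sigma\Phi_R$ edges are kept. Fix an outcome with both properties, and let $\mathcal M$ be the set of endpoints of the kept edges.

For $A\subseteq\mathcal C\setminus\mathcal M$, evaluating the quadratic forms at the centered indicator of $A$ gives (2). The set $\mathcal M$ is nonempty, since otherwise (2) would fail for $A=\mathcal C$. ∎

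### 5.2 Proof of Theorem 5

If $v\in\mathcal M$, take the point mass at $v$. Otherwise, call a partition *admissible* if $\mathcal M$ $L$-resolves it. We maintain a division of $\mathcal V\setminus\mathcal M$ into *blocks*, each of which lies in a single cluster of every admissible partition. Initially the blocks are singletons.

The *states* are the blocks and the nodes of $\mathcal M$. For a block $a$ and a state $b\ne a$, put $p(a,b)=W(a,b)/W(a,\mathcal V\setminus a)$. For a function $\psi$ on states, define
$$\|\psi\|=\max_{a\text{ block}}\ \sum_{b\ne a}p(a,b)\,|\psi(a)-\psi(b)|.$$
This seminorm does not increase when $\psi$ is composed with a 1-Lipschitz map.

Apply (2) to a block and the cluster containing it. This shows that every cluster $\mathcal C$ of an admissible partition satisfies
$$\|\mathbf 1_{\mathcal C}\|\le1/L.\tag{3}$$

Call two blocks $a,b$ *separable* if some $[0,1]$-valued function $\chi$ has $\chi(a)=1$, $\chi(b)=0$ and $\|\chi\|\le1/L$. A linear program decides this. By (3), inseparable blocks lie in the same cluster of every admissible partition. We merge such a pair, recompute $p$, and repeat. After fewer than $N$ merges, all pairs of blocks are separable.

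**Lemma 8.** Suppose all pairs of blocks are separable. If $\|\psi\|\le1$ and $\psi\le0$ on $\mathcal M$, then $\psi\le4J$ everywhere.

*Proof.* Suppose $\max\psi>4J$. For a positive function $f$ on states, put $R(f)=\sum f/\max f$, so that $1\le R(f)\le N$. Starting with $f_0=e^{\psi/5}$, we construct $f_1,\dots,f_J$ such that
$$\|\ln f_j\|\le\tfrac15+\tfrac jL,\qquad f_0\le f_j\le2^jf_0,\qquad R(f_j)\le(\tfrac9{10})^jN.\tag{4}$$
Since $(9/10)^JN<1$, this is a contradiction.

Let $f=f_j$ with $j<J$, and let $a$ maximize $f$. Then $f(a)>e^{4J/5}>2^J$, while $f\le2^{J-1}$ on $\mathcal M$. So $a$ is a block.

Because $L\ge5J$, we have $\|\ln f\|\le2/5$. Hence some state $b\ne a$ satisfies
$$f(b)\ge e^{-2/5}f(a)\ge\tfrac23f(a)>2^{J-1}.$$
So $b$ is also a block.

Let $\chi$ separate $a$ from $b$, and put $f'=(1+\chi)f$ and $f''=(2-\chi)f$. Then
$$\sum f'+\sum f''=3\sum f,\qquad\max f'+\max f''\ge2f(a)+2f(b)\ge\tfrac{10}3\max f.$$
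One of these two functions therefore has ratio at most $\frac9{10}R(f)$. Take it as $f_{j+1}$. Both multipliers lie in $[1,2]$, and their logarithms are 1-Lipschitz functions of $\chi$. Thus (4) holds for $j+1$. ∎

Let $a_v$ be the block containing $v$. Consider the linear program
$$\text{maximize }\psi(a_v)-s\quad\text{subject to }\|\psi\|\le1,\quad\psi(i)\le s\ \ (i\in\mathcal M).$$
It is feasible, and Lemma 8 applied to $\psi-s$ bounds its value by $4J$.

Let $\pi(i)\ge0$ be optimal dual multipliers for the constraints $\psi(i)\le s$. They can be computed in polynomial time, and they sum to one because $s$ is unconstrained. Duality gives
$$\psi(a_v)-\sum_{i\in\mathcal M}\pi(i)\psi(i)\le4J\quad\text{whenever }\|\psi\|\le1.$$
By (3) we may take $\psi=L\mathbf 1_{\mathcal C}$, which yields $L(1-\pi(\mathcal C))\le4J$. ∎

### 5.3 Proof of Theorem 4

We always have $\mu(\mathcal V)\ge1$, so $U\ne\mathcal V$ while $q(\mathcal V)<1$. Each pass of Step 1 enlarges $U$ or ends the loop. Thus there are at most $N$ passes. Their multipliers solve a triangular linear system whose coefficients are entries of the distributions $\pi$. Each update adds polynomially many bits to $w$ and $\mu$. This proves the claim on running time.

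The updates preserve $\sum_cw(i,c)\le\mu(i)$, so the scores sum to at most one. Since $\mu(U)=q(U)\le1$, each mistake raises $\mu(\mathcal V)$ by at most $1/8$. After $m$ mistakes, the correctly assigned mass $\Psi=\sum_iw(i,x[i])$ therefore satisfies
$$\Psi\le1+m/8.\tag{5}$$

Fix an $L$-resolving set $\mathcal M$ of size $r$. Call a mistake *exceptional* if its round is corrupted or its final set $U$ meets $\mathcal M$. Let $m'$ be the number of exceptional mistakes. Each lowers $\Psi$ by at most $q(\mathcal V)=1$.

Consider any other mistake, and let $\mathcal C$ be the cluster of $v$. Every set $\mathcal V\setminus U$ used in this round contains $\mathcal M$, and so $32J$-resolves $\mathcal F$. The distribution $q$ is a mixture of the corresponding distributions $\pi$. Theorem 5 gives $q(\mathcal C)\ge7/8$.

The label $y=x[v]$ was not predicted, so $\operatorname{score}(y)\le1/2$. The change in $\Psi$ is therefore
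$$\sum_iq(i)\mathbf 1[x[i]=y]-\sum_iq(i)\frac{w(i,x[i])}{\mu(i)}\ \ge\ q(\mathcal C)-\operatorname{score}(y)-q(\mathcal V\setminus\mathcal C)\ \ge\ \tfrac14.$$
Together with (5), this gives $(m-m')/4-m'\le1+m/8$. Hence $m\le8+10m'$.

After the first $r$ mistakes, every node has $\mu(i)\ge r/(16N)$. A later mistake with $i\in U$ requires $\mu(i)=q(i)\le1$, and multiplies $\mu(i)$ by at least $17/16$. For each $i\in\mathcal M$, this happens at most $1+17\ln(16N/r)$ times. Thus
$$m'\le h+2r+17r\ln(16N/r).$$
Since $\ln(16N/r)\ge\ln16$, the stated bound follows. ∎

### 5.4 Voting Networks

**Definition 9.** A *$k$-voting network* is a directed acyclic multigraph in which each node $g$ carries a Boolean function $g(z)$ of a key $z$. Each node that is not a sink has $d_g\ge k$ outgoing arcs. For every key, at most $d_g/k$ of these arcs end at a node whose value differs from $g(z)$.

Give every arc leaving $g$ the weight $\omega(g)$, defined recursively as one plus the total weight entering $g$. Equivalently, $\omega(g)$ counts the directed paths ending at $g$, including the trivial path. Merging parallel arcs and forgetting directions gives a weighted graph.

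**Lemma 10.** Let $L\ge1$ and $k=2L+1$. For every key $z$, the sinks $L$-resolve the level sets of the signal $x[g]=g(z)$.

*Proof.* For a non-sink $g$, let $\alpha_=(g)$ and $\alpha_{\ne}(g)$ be its outgoing weight to agreeing and disagreeing nodes. Let $\beta_=(g)$ and $\beta_{\ne}(g)$ be the corresponding incoming weights.

Both $\alpha_{\ne}(g)$ and $\beta_=(g)+\beta_{\ne}(g)$ are at most $d_g\omega(g)/k$. Also, $\alpha_=(g)\ge2Ld_g\omega(g)/k$. Therefore
$$\alpha_=(g)\ge L\big(\alpha_{\ne}(g)+\beta_{\ne}(g)+\beta_=(g)\big).\tag{6}$$
Let $A$ be a set of non-sinks in a level set $\mathcal C$. The arcs inside $A$ weigh at most $\beta_=(A)$, so
$$W(A,\mathcal C\setminus A)\ge\alpha_=(A)-\beta_=(A)\ge L\big(\alpha_{\ne}(A)+\beta_{\ne}(A)\big)=LW(A,\mathcal V\setminus\mathcal C).$$
Now apply Lemma 2. ∎

**Lemma 11.** Let $k\ge3$. Consider an AND/NOT circuit with fan-in at most two, depth $D$, and at most $2^s$ gates and inputs, where $s\ge1$. There is a $k$-voting network containing a node that computes its output, such that:

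- it has at most $(D+1)k^{O(k+s)}$ nodes and out-degrees $O(k^2)$;
- its paths have length $O((D+1)sk\log k)$;
- its sinks belong to a family of $k^{O(k+s)}$ functions determined by $k$, $s$ and the key length.

*Proof.* Let $\mathbb F$ be the field with $2^b$ elements, where $b=\lceil\log_2(3k^2)\rceil$. Say that an $\mathbb F$-valued function $\varphi$ of the key *folds into* the family $(\varphi_\rho)_{\rho\in\mathbb F}$ if
$$\varphi_\rho(z)=P_z(\rho),\qquad\varphi(z)=\tau(P_z),$$
where each $P_z$ is a polynomial of degree at most three and the map $\tau$ does not depend on $z$.

*Step 1: folding the circuit.* This step is the sum-check reduction [12, 13]. Arrange the circuit in layers $0,\dots,D$, with wires indexed by $g\in\{0,1\}^s$. Layer $0$ is the key padded with zeros.

Each wire of layer $j\ge1$ is a product $u_gv_g$ of two affine functions of layer $j-1$. This covers AND, NOT, copying and constants. For layer $0$, put $u_g=z_g$ and $v_g=1$. A tilde will denote the multilinear extension in the index $g$ to $\mathbb F^s$.

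Let $\ell=c+\sum_ga_gu_gv_g$ be an $\mathbb F$-affine function of layer $j$. For $0\le i\le s$, define
$$\varphi_{\rho_1\dots\rho_i}=c+\sum_{g\in\{0,1\}^{s-i}}(\tilde a\,\tilde u\,\tilde v)(\rho_1,\dots,\rho_i,g).$$
For $i=0$ this is $\ell$. For $i<s$ it folds into $(\varphi_{\rho_1\dots\rho_i\rho})_\rho$, with $\tau(P)=P(0)+P(1)-c$.

For $\sigma\in\mathbb F^s$, the function $\varphi_\sigma=c+\tilde a(\sigma)\tilde u(\sigma)\tilde v(\sigma)$ folds into
$$\ell_{\sigma,\rho}=\tilde u(\sigma)+\rho\,\tilde v(\sigma).$$
Here $\tau$ multiplies the constant and linear coefficients of $P$, scales by $\tilde a(\sigma)$, and adds $c$.

The functions $\ell_{\sigma,\rho}$ depend on the layer but not on $\ell$. For $j\ge1$ they are affine in layer $j-1$, and we repeat the construction. For $j=0$ they equal $\tilde z(\sigma)+\rho$, and we call them *terminal*.

Starting from the output wire, we obtain $O((D+1)|\mathbb F|^{2s+1})$ functions. Every chain of folds has length at most $(D+1)(s+1)$.

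*Step 2: replacing a fold by votes.* For each function $\varphi$ from Step 1 and each $T\subseteq\mathbb F$ with $|T|\le k$, create a node $[\varphi,T]$ computing $\mathbf 1[\varphi(z)\in T]$. If $\varphi$ is terminal, this node is a sink. The circuit output is computed by the node with $\varphi$ equal to the output wire and $T=\{1\}$.

For nonterminal $\varphi$, encode polynomials of degree at most three by strings of $4b$ bits. For every prefix-free set $\Pi$ of at most $k$ strings of length at most $4b$, create a node $[\varphi,T,\Pi]$ computing
$$\mathbf 1[\,\tau(P_z)\in T\text{ and }P_z\text{ has a prefix in }\Pi\,].$$
We identify $[\varphi,T]$ with the node whose $\Pi$ contains only the empty string. The outgoing arcs are as follows.

- **(a)** If $|\Pi|=k$, point to the $k$ nodes obtained by deleting one string. Since $P_z$ has at most one prefix in $\Pi$, at most one of them disagrees.
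- **(b)** If $|\Pi|<k$ and some string is shorter than $4b$, replace a shortest string by its two one-bit extensions. The function is unchanged. Point to the resulting node $k$ times.
- **(c)** Otherwise, $\Pi$ is a set of fewer than $k$ polynomials. Put $S=\{P\in\Pi:\tau(P)\in T\}$, so that the node computes $\mathbf 1[P_z\in S]$. For each $\rho\in\mathbb F$, point to $[\varphi_\rho,\{P(\rho):P\in S\}]$.

In case (c), all children agree if $P_z\in S$. If $P_z\notin S$, it coincides with each member of $S$ at no more than three points. So at most $3k\le|\mathbb F|/k$ children disagree.

Along a path with $\varphi$ and $T$ fixed, the shortest length in $\Pi$ never decreases. At each value of this length there are at most $k$ steps of type (b), since each removes a string of that length and creates none. Every step of type (a) is followed by one of type (b) or (c). A fold therefore takes at most $8bk+2$ steps, and the network is acyclic.

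Each $\varphi$ accounts for at most $(|\mathbb F|+1)^k2^{(4b+1)k}=k^{O(k)}$ nodes. The sinks are the functions $\mathbf 1[\tilde z(\sigma)+\rho\in T]$, which do not depend on the gates. This gives all the stated bounds. ∎

### 5.5 Proof of Theorem 7

Put $t=\lfloor\frac12\log_2N\rfloor$ and $k=2L+1$. For each $a\in\{0,1\}^t$, apply Lemma 11 to the circuit $z\mapsto f_t(z,a)$. We can use common values $s=O(\log\log N)$ and $D\le2^s$.

Since $(k+s)\log k=o(\log N)$, each network has $N^{o(1)}$ nodes. Identify corresponding sinks across the networks, and let $\mathcal M$ be the set of sinks. Then $|\mathcal M|=N^{o(1)}$. Assign weights as in Lemma 10.

A path ending at a non-sink stays within one of the networks. Counting such paths shows that the largest merged edge weight $B$ satisfies
$$\log B=O\big((D+1)sk\log^2k\big)=(\log N)^{O(1)}.$$

Under the additional hypotheses of the theorem, this bound is $k(\log\log N)^{O(1)}=o(\log N)$. In that case, replace each node by $B$ copies. Replace each merged arc of weight $\omega$ by an $\omega$-regular simple bipartite graph with the same direction. Every copy satisfies (6), so the copies of the sinks form an $L$-resolving set, which we again call $\mathcal M$. Its size is still $N^{o(1)}$.

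In either case, we have a *core* of $N^{1/2+o(1)}$ nodes. Add unit edges between all nodes of $\mathcal M$ to make it connected. Bring the number of nodes up to $N$ by attaching leaves with unit edges, distributed as evenly as possible among the $2^t$ output nodes. In the unweighted case, use one copy of each output node. Each leaf receives the label of its neighbour.

Both additions preserve (1). The new edges within $\mathcal M$ touch none of the sets $A$ in (1), and the leaves create no boundary edges. Drawing the key from its distribution now gives a random signal satisfying part 1.

Consider an algorithm as in part 2, with $n=\lfloor N^{1/2-\delta}\rfloor$ labels and expected error fraction $\varepsilon_N$. We construct a test for tables $(b_a)_a$. Draw $n+1$ independent uniform nodes, and reject if any lies in the core. This has probability at most $(n+1)N^{-1/2+o(1)}=o(1)$.

Otherwise, give a sampled leaf attached to output $a$ the label $b_a$. Run the algorithm on the first $n$ labeled nodes, and accept if it correctly predicts the last one.

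- If $b_a=f_t(z,a)$, the test accepts with probability at least $1-\varepsilon_N-o(1)$.
- If the table is uniform, the last leaf shares its output node with an earlier sample with probability $O(n2^{-t})=o(1)$. Otherwise its label is independent of everything the algorithm sees. The test accepts with probability at most $1/2+o(1)$.

With the graph hard-wired, the test is a circuit of size $N^{O(1)}=2^{O(t)}$. Assumption 6 gives $\varepsilon_N\ge1/2-o(1)$. ∎

## 6. Conclusions

A resolving set is useful even if it is never sampled. When its flow constant is at least a constant multiple of $\log N$, its existence yields an optimal mistake bound in polynomial time. When the constant is $o(\log N/\log\log N)$, random labels can be computationally useless under a standard cryptographic assumption, although nLasso is exact on a few well-placed labels.

The range between $\log N/\log\log N$ and $\log N$ remains open. Section 4.3 shows that the linear interpolation of Theorem 5 cannot cover it. Algorithm 1 also solves many linear programs, and we do not know whether a message-passing method achieves the same guarantee.
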